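# Exact polygon propagation for Gaussian credal networks with known coefficients and for nonsingular three-state chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2U algorithm updates binary credal polytrees exactly because its messages are intervals. This paper treats two families of models whose messages are planar sets.

The first consists of networks of scalar Gaussian variables with known regression coefficients. The mean and variance of each noise term range over a convex polygon, and these polygons have $N$ vertices in total. On a polytree of any in-degree, the attainable pairs of posterior mean and variance form a convex polygon with at most $N$ vertices, computable with $O(N\log^2N)$ arithmetic operations. With at most $k$ independent loops, or with at most $k$ observations on an arbitrary graph, they form a polygonal region computable exactly in time $N^{O(k)}$ times a polynomial in the input length. Under the exponential time hypothesis, the exponent must grow linearly with the number of loops. Bounding a tail probability is NP-hard if the number of loops is unrestricted or the coefficients are intervals.

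The second family consists of three-state hidden Markov models under strong independence, with separately specified rows, positive likelihoods and no singular admissible transition matrix. Their messages grow at most linearly with the length of the chain, and exact smoothing takes polynomial time.

## 1 Introduction

A credal network describes a set of Bayesian networks on one graph. Updating it means finding the tightest bounds on a posterior quantity over that set. Fagiuoli and Zaffalon [8] solved the problem for polytrees with binary variables. Their algorithm, 2U, rests on two facts: messages from different branches vary independently, and each message is described by two numbers.

They also identified what is lost in more general models. Loops make the messages dependent. Messages of dimension two or more have no evident bound on their number of vertices. They asked whether the growth of such sets has a usable regularity, and whether a more general efficient exact algorithm exists.

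Most later answers have been negative; see the survey [12]. Under strong independence, updating is NP-hard in polytrees [5], and even in trees with a single ternary variable [13]. For hidden Markov models, the tractable cases recorded in [13] are binary variables and predictive queries. Other positive results give up exactness, as in the approximation scheme of [14], or change the notion of independence [6].

For continuous variables, set-valued Kalman smoothing [15] propagates sets of means with known covariances. Robust filtering by lower previsions [1] uses epistemic irrelevance. Chamberlain and Leamer [3] bound a posterior mean when the prior precision is only partly known. An average with interval weights, which is the posterior mean of one directly observed quantity, can be bounded exactly [11]. None of these methods computes the posterior set of a network with imprecise means and variances at every node.

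This paper overcomes both obstacles for scalar Gaussian networks with known coefficients and a bounded number of loops. It also removes the second obstacle for a class of three-state chains.

- On Gaussian polytrees the entire posterior set is a convex polygon of linear size (theorem 2).
- With loops, convexity fails. The posterior set still has polynomial size and can be computed exactly, for any fixed number of loops or of observations (theorem 3). This is the main result.
- Unless the exponential time hypothesis fails, the exponent in theorem 3 is optimal up to a constant factor as a function of the number of loops. Interval coefficients make even polytrees NP-hard (theorem 6).
- In three-state hidden Markov models with separately specified rows, nonsingular transitions and positive likelihoods, each step adds a bounded number of vertices (theorem 5).

To the author's knowledge these results are new. Several tools are borrowed. Point-valued Gaussian propagation is due to Pearl [18]. Linearization within an orthant goes back to Oettli and Prager [16]; see also [9]. The link between graph structure and the signs of flows appears in Duffin's work on resistor networks [7]. The use of nonsingularity in theorem 5 adapts an argument from Rohn's theory of regular interval matrices [19].

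Section 2 defines the model and section 3 treats fixed parameters. Section 4 passes to sets of parameters. Section 5 gives running times and lower bounds, section 6 an example, and section 7 a discussion. The longer proofs are in the appendix.

## 2 Definitions and Notations

A convex polygon is the convex hull of finitely many points of the plane, so segments and points are included. Write $\mathbb H=\mathbb R\times(0,\infty)$. A sum of sets is a Minkowski sum. The *number of loops* of a graph is the number of edges, minus the number of vertices, plus the number of connected components. Directions are ignored in this count, so polytrees have no loops.

**Definition 1.** A *Gaussian credal network* consists of a directed acyclic graph $G$ on nodes $1,\dots,n$, a coefficient $a_{ij}$ for each arc $j\to i$, and a convex polygon $K_i\subset\mathbb H$ for each node. Each $\theta\in\Theta=\prod_iK_i$, with $\theta_i=(b_i,s_i)$, defines a distribution by

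$$X_i=\sum_{j\in Pa(i)}a_{ij}X_j+\varepsilon_i,$$

where the $\varepsilon_i$ are independent Gaussians with means $b_i$ and variances $s_i$.

Interval assessments of $b_i$ and $s_i$ give rectangles $K_i$. The polygons are listed by their vertices, and $N\ge n$ is the total number of vertices. All input numbers are rational, and $L$ is the bit length of the input.

Fix evidence $X_E=e$ and a query node $q\notin E$. The posterior of $X_q$ is Gaussian, with mean $m(\theta)$ and variance $v(\theta)$. The object to be computed is the *posterior set*

$$Q=\{(m(\theta),v(\theta)):\theta\in\Theta\}.$$

It determines every lower and upper posterior expectation of a function of $X_q$. These bounds do not change if mixtures of the joint distributions are admitted, since the posterior of a mixture is a mixture of posteriors.

After substituting the evidence, write

$$\varepsilon=BX+d,$$

where $X$ now lists only the unobserved variables. The matrix $B$ has full column rank, because the rows of the unobserved nodes form a triangular matrix with unit diagonal. The posterior density is proportional to

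$$\prod_i\exp\Big(-\frac{((BX+d)_i-b_i)^2}{2s_i}\Big).\tag{1}$$

The *factor graph* $H$ has a vertex for each unobserved variable and one for each factor in (1). Factor $i$ is adjacent to variable $j$ when $B_{ij}\ne0$. This is a subgraph of the graph obtained by splitting every node of $G$ into two adjacent vertices, so $H$ has no more loops than $G$.

## 3 Updating for Point Parameters

### 3.1 Review of Gaussian Propagation

Suppose that $G$ is a polytree. If a variable other than $q$ occurs in only one factor, integrating it out turns that factor into a constant, and both can be deleted. Repeat this as long as possible, keep the component of $q$, and root it at $q$. Every remaining variable has a child factor. For $q$, this follows from the integrability of (1).

Each message towards the root is then proportional to a Gaussian density, and is recorded by its mean and variance. Define

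$$D_a(m,v)=(am,a^2v),\qquad J(m,v)=(m/v,\,1/v).$$

The map $J$ is its own inverse, and it turns multiplication of Gaussian densities into addition. For a factor $i$ with parent variable $j$ and child variables $l$, Gaussian integration gives

$$\mu_{i\to j}=D_{1/B_{ij}}\Big(\theta_i-(d_i,0)+\sum_lD_{-B_{il}}\mu_l\Big).\tag{2}$$

For a variable $j$ with child factors $i$,

$$\mu_j=J\Big(\sum_iJ\mu_{i\to j}\Big).\tag{3}$$

At the root, $\mu_q=(m,v)$.

### 3.2 The Influence Vector

Now let $G$ be arbitrary. Put $S=\mathrm{diag}(s)$, and let $\mathbf 1_q$ be the unit vector of the query variable. The posterior precision matrix $B^TS^{-1}B$ is positive definite, so the system

$$Bu=Sw,\qquad B^Tw=\mathbf 1_q\tag{4}$$

has a unique solution. The vector $u$ is the $q$-th column of the posterior covariance matrix. Hence

$$v=u_q,\qquad m=w^T(b-d).\tag{5}$$

The vector $w=w(s)$ is called the *influence vector*.

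For $\tau\in\mathbb R$, let $(x,r)$ be the unique solution of

$$Bx+d=b+Sr,\qquad B^Tr=\tau\mathbf 1_q.\tag{6}$$

Eliminating $r$ gives $x_q=m+\tau v$.

Let $\theta'$ be another parameter vector. The same pair $(x,r)$ solves (6) with variances $s'$ and means $b+(S-S')r$. Applying (5) to these parameters and to $\theta'$ gives

$$(m+\tau v)(\theta')-(m+\tau v)(\theta)=\sum_iw_i(s')\big[(b_i'-b_i)+(s_i'-s_i)r_i\big].\tag{7}$$

## 4 Polygon Propagation

### 4.1 Gaussian Polytrees

Replace the points in (2) and (3) by sets:

$$M_{i\to j}=D_{1/B_{ij}}\Big(K_i-(d_i,0)+\sum_lD_{-B_{il}}M_l\Big),\qquad M_j=J\Big(\sum_iJM_{i\to j}\Big).\tag{8}$$

**Theorem 2.** For a Gaussian credal network on a polytree, $Q=M_q$. This set is a convex polygon with at most $N$ vertices. It can be computed with $O(N\log^2N)$ arithmetic operations and comparisons, on numbers of polynomial length.

**Proof.** The summands in (8) depend on disjoint sets of local parameters. By induction, each set in (8) is therefore exactly the set of attainable point messages.

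The map $J$ is a projective bijection whose denominator is positive on $\mathbb H$, so it maps segments onto segments. It thus maps a convex polygon onto one with the same number of vertices. Translations and the maps $D_a$, $a\neq0$, have the same property. A sum of convex polygons is a convex polygon with at most as many vertices as the summands have together. Each $K_i$ enters (8) at most once, which gives the bound $N$.

The operation count is proved in section 5.1. ∎

### 4.2 Multiply-Connected Gaussian Networks

**Theorem 3.** Let $k\ge1$. Suppose that a Gaussian credal network has at most $k$ loops, or at most $k$ observed nodes, or at most $k$ unobserved nodes. Then

$$Q=\{(m,v):v^-\le v\le v^+,\ m^-(v)\le m\le m^+(v)\},\tag{9}$$

where $m^-$ and $m^+$ are continuous piecewise linear functions with $N^{O(k)}$ pieces. This description can be computed exactly in time $N^{O(k)}\mathrm{poly}(L)$.

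The second alternative places no restriction on the graph, not even on its treewidth.

The starting point is that the problem becomes linear once the signs of the influences are fixed. For $\sigma\in\{-1,1\}^n$, let $Q_\sigma$ be the part of $Q$ produced by parameters with $\sigma_iw_i\ge0$ for all $i$. Introduce a variable $t_{ip}\ge0$ for each vertex $(b_p,s_p)$ of $K_i$, and impose

$$\begin{gathered}
w_i=\sigma_i\sum_pt_{ip},\qquad (Bu)_i=\sigma_i\sum_pt_{ip}s_p,\qquad B^Tw=\mathbf 1_q,\\
m=\sum_i\sigma_i\sum_pt_{ip}(b_p-d_i),\qquad v=u_q.
\end{gathered}\tag{10}$$

A parameter vector with the required signs gives a solution of (10): multiply convex weights representing $\theta_i$ by $|w_i|$. Conversely, given a solution, normalize the $t_{ip}$ to obtain $\theta_i$ when $w_i\ne0$, and choose $\theta_i$ arbitrarily otherwise. Then (4) and (5) hold. Thus $Q_\sigma$ is the projection of the polytope (10), and it is a convex polygon or empty.

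Two difficulties remain. There are $2^n$ sign vectors, and a planar projection of a small linear program can have exponentially many vertices. The appendix resolves the first by showing that few sign vectors are needed. For the second, it shows that the difference of two solutions of the optimality equations is a multiple of an influence vector. The restriction on signs then also bounds the size of the boundary of $Q$.

**Corollary 4.** Under the hypotheses of theorem 2 or 3, the extremes over $\Theta$ of $m$, $v$, $(t-m)/\sqrt v$ and $m+z\sqrt v$, for given rational $t$ and $z$, can be found exactly with $O(1)$ further operations per edge, square roots included.

**Proof.** For fixed $v$, each function is monotone in $m$, so only the graphs of $m^-$ and $m^+$ matter. On a linear piece, each function is constant or has at most one stationary point, given by a rational formula. Compare these points and the endpoints. ∎

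Let $\Phi$ be the standard normal distribution function. Since $P[X_q\le t\mid e]=\Phi((t-m)/\sqrt v)$, the corollary gives tight bounds on the posterior distribution function and on the quantile of level $\Phi(z)$.

### 4.3 Three-State Chains

Consider a hidden Markov chain $Z_1,\dots,Z_n$ with three states. The initial distribution and each row of each transition matrix range over polytopes with at most $\nu$ vertices, where $\nu\ge2$. For probability intervals, $\nu\le6$. For each time and state, the likelihood of the observed output ranges over an interval; it equals $1$ if nothing is observed. All these choices are made independently, as in a separately specified network under strong independence.

Let $T_t$ be the transition matrix into time $t$, and $\Lambda_t$ the diagonal matrix of likelihoods. The point messages satisfy

$$\pi_t=\Lambda_tT_t^T\pi_{t-1},\qquad \lambda_{t-1}=T_t\Lambda_t\lambda_t.\tag{11}$$

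Here $\pi_1$ is $\Lambda_1$ times the initial distribution, and $\lambda_n=(1,1,1)^T$. A *message cone* is the convex cone generated by all attainable values of one message. Its normalized section is a polygon.

**Theorem 5.** Suppose that all lower likelihoods are positive and that every admissible transition matrix is nonsingular. Then every message cone has $O(\nu^8n)$ extreme rays. The lower and upper posterior expectations of a rational-valued function of any one hidden variable, given all observations, can be computed exactly in polynomial time. For fixed $\nu$, $O(n^2\log n)$ arithmetic operations suffice.

The determinant is linear in each row. The hypothesis on a transition step therefore holds exactly when its at most $\nu^3$ vertex matrices have determinants of the same strict sign. It holds for all sufficiently narrow intervals around a nonsingular matrix. By diagonal dominance, it also holds whenever every state has lower probability above $1/2$ of persisting.

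## 5 Computational Complexity

### 5.1 Cost of Propagation on Polytrees

The implementation merges smaller lists into larger ones, as in algorithms for series-parallel flows [2].

Store the left and right boundaries of each polygon as sequences of edges, ordered by the second coordinate, in balanced search trees. Each tree node carries a pending projective map, stored as a $3\times3$ matrix, and a reversal bit. These apply to its whole subtree and are passed to its children when it is visited. Applying $J$, $D_a$ or a translation then costs $O(1)$. The map $J$ reverses both sequences, and $D_a$ exchanges them when $a<0$.

A boundary of a Minkowski sum is obtained by merging the corresponding edge sequences by slope. Define the weight of a summand as the total number of vertices of the local polygons used in it. Translate the boundary of the heavier summand by the initial point of the lighter one. Then insert the edges of the lighter one in turn. Each insertion requires a search by slope and a translation of all later edges, and costs $O(\log N)$.

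Charge this work to the local vertices in the lighter summand. Each vertex is charged at most $\log_2N$ times, because the weight of the set containing it at least doubles. The total is $O(N\log^2N)$.

Every stored endpoint, once its pending maps are applied, is a point message or partial sum for some choice of local vertices. It therefore has polynomial length in lowest terms. Each pending matrix is a product of polynomially many matrices of polynomial length. This completes the proof of theorem 2.

### 5.2 Lower Bounds

Let TAIL be the problem of deciding, for a given rational $t$, whether the upper posterior probability of $X_q>t$ is at least $\Phi(-1)$. Equivalently, it asks whether some admissible parameters give $m+\sqrt v\ge t$. Theorem 3 and corollary 4 solve it in time $L^{O(k)}$ for $k$ loops.

**Theorem 6.**

(a) TAIL is NP-hard for Gaussian credal networks with rectangular local sets whose underlying undirected graph has treewidth two.

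(b) Under the exponential time hypothesis there is $\delta>0$ such that, for every fixed $k\ge1$, TAIL cannot be solved in time $O(L^{\delta k})$ on Gaussian credal networks with $k$ loops.

(c) If the coefficients may range over intervals, TAIL is NP-hard on polytrees, even with precise noise terms and no evidence.

## 6 A Numerical Example

Consider $A\to Y\leftarrow C$, with $Y=A+C+\varepsilon_Y$ and

$$K_A=[0,1]\times[1,2],\qquad K_C=[0,1]\times\{\tfrac12\},\qquad K_Y=\{0\}\times[\tfrac12,\tfrac32].$$

The evidence is $Y=3$ and the query is $A$.

*Step 1.* By (8), the factor of $Y$ sends $[2,3]\times[1,2]$ to $A$. The factor of $A$ sends $K_A$.

*Step 2.* Applying $J$ gives two quadrilaterals, with vertices

$$(1,\tfrac12),\ (\tfrac32,\tfrac12),\ (3,1),\ (2,1)\qquad\text{and}\qquad(0,\tfrac12),\ (\tfrac12,\tfrac12),\ (1,1),\ (0,1).$$

*Step 3.* Their sum has vertices $(1,1)$, $(2,1)$, $(\tfrac72,\tfrac32)$, $(4,2)$, $(2,2)$, $(1,\tfrac32)$.

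*Step 4.* Applying $J$ again shows that $Q$ is the hexagon with vertices

$$(1,1),\ (2,1),\ (\tfrac73,\tfrac23),\ (2,\tfrac12),\ (1,\tfrac12),\ (\tfrac23,\tfrac23).$$

The posterior mean ranges over $[2/3,7/3]$ and the variance over $[1/2,1]$. The lower posterior probability of $A>0$ is $\Phi(\sqrt{2/3})\approx0.793$. The two intervals alone would give only $\Phi(2/3)\approx0.748$.

## 7 Discussion

Messages can grow and still permit efficient exact updating. Three different mechanisms limit the growth here.

- In Gaussian polytrees, both propagation operations are additions, in coordinates related by a projective map.
- With few loops or few observations, the influence vector has few sign patterns, and these control the boundary of the posterior set.
- In the chains of theorem 5, all but a bounded number of the vertices of a message have at most one successor.

Theorem 6 shows that bounded treewidth cannot replace a bounded number of loops, and that interval coefficients cannot be admitted, unless P = NP. It concerns tail probabilities. It does not settle the complexity of bounding only the posterior mean on polytrees with interval coefficients.

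Vector-valued Gaussian nodes and nonsingular chains with more than three states are also not treated. An extension to all trees with at most three states per variable is excluded by [13], unless P = NP.

## 8 Appendix

The proof of theorem 3 uses two lemmas. Call a set $I$ of factors *free* if, for every $\rho\in\{-1,1\}^I$, some positive vector $s$ makes the signs of $(w_i(s))_{i\in I}$ equal to $\rho$ or to $-\rho$.

**Lemma A1.** Under the hypothesis of theorem 3:

(a) One can compute, in time $n^{O(k)}\mathrm{poly}(L)$, a list $\Sigma$ of $n^{O(k)}$ sign vectors whose closed orthants contain $w(s)$ for every positive $s$.

(b) Every free set has at most $7k$ elements.

**Proof.** *Few observed or few unobserved nodes.* By (4), $w$ lies in an affine space of dimension $|E|$, and it has the same signs as $Bu$. In either case, its sign vector is that of a member of a fixed linear space $V$ of dimension at most $k+1$.

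The coordinate hyperplanes not containing $V$ cut $V$ into $n^{O(k)}$ open cones, whose closures cover $V$. They can be listed by adding one hyperplane at a time and testing feasibility by linear programming. Giving the sign $+1$ to coordinates that vanish on $V$ proves (a).

If $I$ is free, the projection of $V$ to $\mathbb R^I$ meets every open orthant. No nonzero vector is orthogonal to such a subspace, so $|I|\le k+1\le7k$.

*Few loops.* Factors outside the component of $q$ have $w_i=0$, so assume that $H$ is connected, with $k'\le k$ loops. Send a signed flow $B_{ij}u_jw_i$ from variable $j$ to factor $i$. By (4), flow is conserved at every variable other than $q$, and the net inflow at factor $i$ is $s_iw_i^2$.

Let $R$ be the set of vertices reachable from $q$ by following strictly positive flow. The net inflow into the complement of $R$ is nonpositive, and equals $\sum_{i\notin R}s_iw_i^2$. Hence $w_i=0$ outside $R$.

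Choose a tree that reaches all of $R$ from $q$ along positive flow, and extend it to a spanning tree of $H$. We have $u_q>0$, and along the tree inside $R$,

$$\operatorname{sgn}w_i=\operatorname{sgn}(B_{ij}u_j)\ \text{ on a step }j\to i,\qquad \operatorname{sgn}u_j=-\operatorname{sgn}(B_{ij}w_i)\ \text{ on a step }i\to j.$$

These rules associate a sign vector with every spanning tree, and $w$ lies in the closed orthant of one of them. A spanning tree omits $k'$ of at most $n^2$ edges. This proves (a).

For (b), let $I$ be nonempty and free. Repeatedly delete leaves outside $I\cup\{q\}$. Mark the vertices of $I\cup\{q\}$ and all vertices of degree at least three. The sum of $\deg-2$ over the remaining graph is $2k'-2$, and there are at most $|I|+1$ leaves. So at most $2|I|+2k'$ vertices are marked, and they divide the graph into at most $2|I|+3k'$ paths, possibly closed.

A spanning tree breaks exactly $k'$ of these paths. Its routes from $q$ to $I$, and hence its signs on $I$, depend only on which paths are broken. With $y=|I|/k$,

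$$2^{|I|-1}\le\binom{2|I|+3k}{k}\le\big(3(2y+3)\big)^k.$$

Thus $2^{y-1}\le3(2y+3)$, which forces $y<7$. ∎

**Lemma A2.** For every Gaussian credal network, $Q$ has the form (9), with $m^-$ and $m^+$ continuous and piecewise linear with finitely many pieces.

**Proof.** Choose $\theta^-,\theta^+\in\Theta$ with all variances minimal and maximal, respectively. Increasing an $s_i$ decreases the precision matrix, so $v$ is nondecreasing in each $s_i$. Its range is $[v^-,v^+]$, where $v^\pm=v(\theta^\pm)$. If $v^-=v^+$, then $Q$ is a compact connected subset of a line and the claim holds. Assume $v^-<v^+$.

If $v(\theta)<v^+$, then along the segment from $\theta$ to $\theta^+$ the function $v$ is rational, monotone and nonconstant. It is therefore strictly increasing. Likewise, it is strictly decreasing towards $\theta^-$ if $v(\theta)>v^-$.

Let $m^+(v)$ be the largest mean attained with variance $v$. It is upper semicontinuous because $Q$ is compact. Moving a maximizing $\theta$ along the two segments shows that it is also lower semicontinuous. The same argument applies to the smallest mean $m^-(v)$. Both functions are piecewise linear, since $Q$ is the finite union of the polygons $Q_\sigma$.

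Fix $v_0\in(v^-,v^+)$. Move each $\theta$ along the appropriate segment to the unique point where $v=v_0$. This map has a closed graph in a compact space, so it is continuous. It maps the connected set $\Theta$ onto the level set $\{v=v_0\}$. The means attained on that level set therefore form an interval. The levels $v^-$ and $v^+$ follow by taking limits. ∎

**Proof of Theorem 3.** By lemma A1, $Q=\bigcup_{\sigma\in\Sigma}Q_\sigma$. It suffices to treat $m^+$, since changing the signs of all noise means and of the evidence reflects $Q$. If $v^-=v^+$, linear programming over (10) gives the result, so assume otherwise.

*Step 1: optimality equations.* For $\sigma\in\Sigma$, let $\varphi_i(y)$ be the maximum of $b+sy$ over $(b,s)\in K_i$ if $\sigma_i=1$, and the minimum if $\sigma_i=-1$. This function is continuous and piecewise linear, with positive slopes. Consider

$$(Bx+d)_i=\varphi_i(r_i)\quad(1\le i\le n),\qquad B^Tr=\tau\mathbf 1_q.\tag{12}$$

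These are the Lagrange conditions for minimizing the strongly convex function $\sum_i\int_0^{r_i}(\varphi_i(y)-d_i)\,dy$ subject to $B^Tr=\tau\mathbf 1_q$. They have a unique solution for every $\tau$.

For that solution, let $F(\sigma,\tau)$ be the face of $\Theta$ on which $b_i+s_ir_i=\varphi_i(r_i)$ for all $i$. On this face $(x,r)$ solves (6). Hence $m+\tau v$ is constant on $F(\sigma,\tau)$.

*Step 2: each boundary line is determined by one of these faces.* Suppose that $m^+(v)+\tau v=\kappa$ on an open interval. Take $v$ in that interval and $\theta$ with image $(m^+(v),v)$. Choose $\sigma\in\Sigma$ whose closed orthant contains the influence vector $w$ of $\theta$, and put $I_0=\{i:w_i=0\}$. By (4) and (5), changing the $\theta_i$ with $i\in I_0$ changes none of $w$, $m$ and $v$.

Solve (12) with $K_i$ replaced by $\{\theta_i\}$ for $i\notin I_0$, and call the solution $(x,r)$. For $i\in I_0$, choose $\theta'_i\in K_i$ attaining $\varphi_i(r_i)$. For $i\notin I_0$, put $\theta'_i=\theta_i$. Then $(x,r)$ solves (6) for $\theta'$, and $\theta'$ has the same image and influence vector as $\theta$.

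All parameters near $\theta'$ have their posterior variance in the open interval, so they satisfy $m+\tau v\le\kappa$. For $i\notin I_0$, move $\theta'_i$ slightly towards any $(b,s)\in K_i$. The influence $w_i$ keeps its strict sign $\sigma_i$, so (7) gives

$$\sigma_i\big[(b-b'_i)+(s-s'_i)r_i\big]\le0.$$

Thus $\theta'_i$ attains $\varphi_i(r_i)$ for these indices too. So $(x,r)$ solves the original system (12), and $\theta'\in F(\sigma,\tau)$.

Since $\Sigma$ is finite, some $\sigma$ serves for two different values of $v$. The image of $F(\sigma,\tau)$ then lies in the line $m+\tau v=\kappa$ and contains two of its points. The face therefore determines the line.

*Step 3: counting the faces.* Fix $\sigma$. The face $F(\sigma,\tau)$ is determined by the outcomes of the tests $r_i>c$ and $r_i\ge c$, where $c$ is a breakpoint of $\varphi_i$. There are at most $2N$ tests.

Suppose that a nonempty set of tests is *shattered*, meaning that all combinations of outcomes occur as $\tau$ varies. Of two tests on the same $r_i$, one implies the other. The shattered tests therefore concern distinct indices, which form a set $I$.

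Given $\rho\in\{-1,1\}^I$, choose $\tau$ at which exactly the tests with $\rho_i=1$ succeed, and $\tau'$ at which exactly the others succeed. For the corresponding solutions of (12), $r_i-r'_i$ has sign $\rho_i$ on $I$. For every $i$ there is $\tilde s_i>0$ with

$$\varphi_i(r_i)-\varphi_i(r'_i)=\tilde s_i(r_i-r'_i).$$

Subtracting the two systems (12) and comparing with (4) gives

$$\frac{r-r'}{\tau-\tau'}=w(\tilde s).$$

Hence $I$ is free, and $|I|\le7k$ by lemma A1.

The Sauer–Shelah lemma [20] states that a family of subsets of an $M$-element set that shatters no set of more than $D$ elements has at most $\sum_{j\le D}\binom Mj$ members. So there are at most $(2N+1)^{7k}$ faces for each $\sigma$. By step 2, the pieces of $m^+$ lie on $N^{O(k)}$ lines. Each breakpoint is the intersection of two of these lines, so there are $N^{O(k)}$ pieces.

*Step 4: computation.* The vertices of each $Q_\sigma$ are projections of vertices of (10), and have length $\mathrm{poly}(L)$. A breakpoint of $m^+$ occurs at such a vertex or at an intersection of two edges. Thus all breakpoints, including $v^\pm$, have length at most a known $\beta=\mathrm{poly}(L)$. Distinct breakpoints differ by at least $2^{-2\beta}$.

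One value of $m^+$ is found with $|\Sigma|$ linear programs. Start at $v_0=v^-$. The values at $v_0$ and $v_0+2^{-2\beta}$ determine the affine function $\ell$ that describes the next piece. The equality $m^+=\ell$ holds on $[v_0,v_1]$ exactly when:

- no $Q_\sigma$ has a point with $v\in[v_0,v_1]$ and $m>\ell(v)$; and
- the intervals $\{v:(\ell(v),v)\in Q_\sigma\}$ cover $[v_0,v_1]$.

Both conditions are checked with $O(|\Sigma|)$ linear programs. Bisection on $v_1$, followed by rational reconstruction, finds the next breakpoint with polynomially many checks. Repeating this for every piece takes time $N^{O(k)}\mathrm{poly}(L)$. ∎

The next lemma is used for theorem 5.

**Lemma A3.** Let $\mathcal T$ be a set of nonnegative $3\times3$ matrices whose rows range independently over polytopes with at most $\nu$ vertices. Suppose that every member of $\mathcal T$ is nonsingular. Let $C$ be a polyhedral cone in the nonnegative orthant with $M$ extreme rays. Then the convex cones generated by $\{Tz\}$ and by $\{T^Tz\}$, for $T\in\mathcal T$ and $z\in C$, each have at most $M+O(\nu^8)$ extreme rays.

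**Proof.** Write $A=T$ in the first case and $A=T^T$ in the second. The new cone $C'$ is generated by the vectors $Az$, where $z$ spans an extreme ray of $C$ and $A$ is one of at most $\nu^3$ vertex matrices. The case $M\le2$ is immediate. Otherwise, the polar cone $C^\circ=\{y:y\cdot z\le0\text{ for all }z\in C\}$ is pointed and three-dimensional. It has one facet $F_z$ for each extreme ray $z$.

Let $\Delta$ contain the three unit vectors and all differences of distinct vertices of the same row polytope. Call $z$ *exceptional* if either:

- $\delta\cdot z=0$ for some $\delta\in\Delta$; or
- $\delta\cdot A^{-T}y=0$ for some $\delta\in\Delta$, some vertex matrix $A$ and some $y$ in the relative interior of $F_z$.

A plane through the origin contains at most two extreme rays of $C$, and meets the relative interiors of at most two facets of $C^\circ$. There are therefore $O(\nu^5)$ exceptional rays, and they generate $O(\nu^8)$ rays of $C'$. It remains to show that any other $z$ generates at most one extreme ray.

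Suppose that $Az$ and $A'z$ span extreme rays, where $A,A'$ come from vertex matrices $T,T'$. Choose linear functionals $c,c'$ that vanish on the respective rays and are negative elsewhere on $C'$. By nonsingularity, $A^Tc$ and $A'^Tc'$ both lie in the relative interior of $F_z$. Define $\hat c$ by

$$A'^T\hat c=A^Tc.\tag{13}$$

The relative interior is convex and $z$ is not exceptional. So for each $\delta\in\Delta$, the numbers $\delta\cdot\hat c$ and $\delta\cdot c'$ have the same strict sign, and $\delta\cdot c\ne0$. Moreover, $A$ maximizes $c\cdot\tilde Az$ over the admissible matrices $\tilde A$, and $A'$ maximizes $c'\cdot\tilde Az$. Write $T_x$ for row $x$ of $T$.

*Case $A=T$.* Changing one row gives

$$c_x(T_x-T'_x)\cdot z\ \ge\ 0\ \ge\ c'_x(T_x-T'_x)\cdot z.$$

If $T_x\ne T'_x$, then $c_x$ and $\hat c_x$ have strictly opposite signs. For every $x$, there is consequently a point $\tilde T_x$ of the segment $[T_x,T'_x]$ with

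$$c_xT_x-\hat c_xT'_x=(c_x-\hat c_x)\tilde T_x.$$

Summing over $x$ and using (13) gives $\tilde T^T(c-\hat c)=0$. Since $\tilde T\in\mathcal T$, we have $c=\hat c$. No signs are then opposite, so $T=T'$.

*Case $A=T^T$.* All coordinates of $z$ are positive. Changing one row gives

$$(T_x-T'_x)\cdot c\ \ge\ 0\ \ge\ (T_x-T'_x)\cdot\hat c,$$

with strict inequalities if $T_x\ne T'_x$. By (13), $T_x\cdot c=T'_x\cdot\hat c$. Therefore

$$T_x\cdot(c-\hat c)\ \ge\ 0\ \ge\ T'_x\cdot(c-\hat c).$$

Some $\tilde T_x\in[T_x,T'_x]$ is thus orthogonal to $c-\hat c$. Nonsingularity of $\tilde T$ again gives $c=\hat c$, and hence $T=T'$. ∎

**Proof of Theorem 5.** Lemma A3 applies to each set of transition matrices. It also applies to each set of likelihood matrices, because the lower likelihoods are positive. Induction on (11) gives the bound on extreme rays.

At each step, multiply the current generators by all vertex matrices and discard the redundant ones by a planar convex hull computation. Each retained generator is an attainable message of polynomial length.

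The posterior expectation of $f(Z_q)$ is

$$\frac{\sum_xf(x)\pi_q(x)\lambda_q(x)}{\sum_x\pi_q(x)\lambda_q(x)}.$$

The two messages depend on disjoint parameters. The denominator is positive, since $\lambda_q$ is strictly positive and $\pi_q\neq0$. Expanding both messages in their generators expresses the ratio as a weighted average of its values at pairs of generators. Its extremes are therefore found among these pairs. For fixed $\nu$, the hulls cost $O(n^2\log n)$ operations and the pairs cost $O(n^2)$. ∎

**Proof of Theorem 6.** Each construction provides constants $R>0$ and $V$ such that all admissible parameters satisfy

$$m\le\frac{V-v}{2R}.\tag{14}$$

Put $t=(V+R^2)/(2R)$. Then $m+\sqrt v\le t-(\sqrt v-R)^2/(2R)$. So TAIL has answer yes exactly when equality holds in (14) for some parameters with $v=R^2$.

The reductions start from Subset Sum, with positive integers $z_1,\dots,z_\ell$ and a target $z$ satisfying $0<z\le\sum_jz_j$.

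*Part (c).* Put $R=z+1$ and $V=R^2-z$. Take roots $Z_j$ with means $-z_j/(2R)$ and variances $z_j$. Let $X_q=\sum_ja_jZ_j+\varepsilon_q$, where $a_j\in[0,1]$ and $\varepsilon_q$ has mean $0$ and variance $V$. Then

$$m=-\frac1{2R}\sum_ja_jz_j,\qquad v=V+\sum_ja_j^2z_j.$$

Inequality (14) holds, with equality exactly when every $a_j$ is $0$ or $1$. In that case $v=R^2$ means $\sum_ja_jz_j=z$.

*Lists for parts (a) and (b).* Split the items into $k$ nonempty groups of nearly equal size and list the distinct subset sums of each group, as is usual in lower bounds for $k$-SUM [17]. Apply $x\mapsto(x+1)/(\sum_jz_j+2)$ to all entries. The question becomes whether one number can be chosen from each of $k$ lists in $(0,1)$ so that the sum is a given $y>0$. Put $R=k+1$.

*One loop for each list.* Let a list be $x_1>\dots>x_p$. Define $\gamma_0=1$, $\gamma_p=0$, and $\gamma_j=(x_j+x_{j+1})/2$ for $0<j<p$. Let

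$$\Gamma_{ij}=2-\gamma_{\min(i,j)},\qquad 0\le i,j\le p.$$

This is the covariance matrix of a Gaussian random walk, so $\Gamma^{-1}$ is tridiagonal. The trace of $\Gamma$ is at most $2p+2$, so $\Gamma^{-1}-\eta I$ is positive definite for $\eta=1/(2p+3)$. Triangular factorization yields, in polynomial time, a precise centered Gaussian chain $Z_0\to\dots\to Z_p$ with rational parameters and precision matrix $\Gamma^{-1}-\eta I$.

Give each $Z_j$ a child with coefficient $1$, noise variance $1/\eta$ and noise mean in $[-1/\eta,1/\eta]$, observed to be $0$. Given these observations, $Z$ has covariance $\Gamma$ and mean $\Gamma h$, where $h$ ranges over $[-1,1]^{p+1}$.

Give $Z_0$ one further child, with coefficient $1$ and noise parameters $(b,s)\in K$, observed to be $1/(2R)$. Put $W=2Z_0-Z_p$ and $\alpha=1/(1+s)$. Under $\Gamma$,

$$\operatorname{Cov}(Z_j,Z_0)=1,\qquad\operatorname{Cov}(Z_j,W)=\gamma_j,\qquad\operatorname{Var}W=2.$$

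After the further observation, $W$ therefore has variance $2-\alpha$ and mean

$$\frac{\alpha}{2R}+\sum_jh_j(\gamma_j-\alpha)-\alpha b.$$

The maximum of the middle term over $h$ is $f(\alpha)=\sum_j|\gamma_j-\alpha|$.

Let $K$ be the convex hull of the points $(f(x_j)/x_j,\ 1/x_j-1)$. The projective map $(b,s)\mapsto(\alpha b,\alpha)$ sends $K$ onto the convex hull of the points $(f(x_j),x_j)$. The function $f$ is convex and has a breakpoint strictly between any two list entries. Hence $\alpha b\ge f(\alpha)$, and equality is attainable exactly when $\alpha$ is in the list. The posterior mean of $W$ is thus at most $\alpha/(2R)$, with the same condition for equality.

*Joining the loops.* Let $X_q=\sum_{g=1}^kW_g+\varepsilon_q$, where $W_g$ belongs to list $g$. The parents of $X_q$ are the two ends of every chain. Give $\varepsilon_q$ mean $0$ and variance $R^2-2k+y>0$. The graph consists of $k$ cycles through $q$ with leaves attached, so it has $k$ loops and treewidth two.

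With $V=R^2+y$, we have $v=V-\sum_g\alpha_g$, and (14) holds. Equality with $v=R^2$ is attainable exactly when one entry can be chosen from each list with sum $y$.

*Part (a).* Take $k=\ell$, so that each list has two entries. Then $f(x_1)=f(x_2)$, and $f$ is strictly smaller between them. Replace $K$ by $\{0\}\times[1/x_1-1,\ 1/x_2-1]$, and subtract the sum of the constants $f(x_1)$ over all lists from the mean of $\varepsilon_q$. Inequality (14) and its equality cases are unchanged. All local sets are now rectangles, and the reduction takes polynomial time.

*Part (b).* The sparsification lemma [10] and the standard reduction from 3-SAT [4] imply the following under the exponential time hypothesis: for some $c>0$, Subset Sum with $\ell$ items of $O(\ell)$ bits cannot be solved in time $O(2^{c\ell})$.

The construction above has size and running time at most $(\ell\,2^{\lceil\ell/k\rceil})^{C}$, for an absolute constant $C$. Put $\delta=c/(2C)$. If $\delta k\ge1$, an $O(L^{\delta k})$ algorithm would solve these Subset Sum instances in time $2^{c\ell/2}\mathrm{poly}(\ell)$, construction included. This is a contradiction. If $\delta k<1$, the algorithm would take sublinear time. That is impossible, since TAIL on precise networks already includes the comparison of two binary integers. ∎

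## References

[1] A. Benavoli, M. Zaffalon, E. Miranda. Robust filtering through coherent lower previsions. *IEEE Trans. Automatic Control* 56 (2011).

[2] H. Booth, R. E. Tarjan. Finding the minimum-cost maximum flow in a series-parallel network. *J. Algorithms* 15 (1993).

[3] G. Chamberlain, E. E. Leamer. Matrix weighted averages and posterior bounds. *J. Royal Statistical Society B* 38 (1976).

[4] T. H. Cormen, C. E. Leiserson, R. L. Rivest, C. Stein. *Introduction to Algorithms*, 3rd ed. MIT Press, 2009.

[5] C. P. de Campos, F. G. Cozman. The inferential complexity of Bayesian and credal networks. *Proc. IJCAI*, 2005.

[6] G. de Cooman, F. Hermans, A. Antonucci, M. Zaffalon. Epistemic irrelevance in credal nets: the case of imprecise Markov trees. *Int. J. Approximate Reasoning* 51 (2010).

[7] R. J. Duffin. Topology of series-parallel networks. *J. Mathematical Analysis and Applications* 10 (1965).

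[8] E. Fagiuoli, M. Zaffalon. 2U: an exact interval propagation algorithm for polytrees with binary variables. *Artificial Intelligence* 106 (1998).

[9] J. Horáček, M. Hladík, M. Černý. Interval linear algebra and computational complexity. arXiv:1602.00349.

[10] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Computer and System Sciences* 63 (2001).

[11] N. N. Karnik, J. M. Mendel. Centroid of a type-2 fuzzy set. *Information Sciences* 132 (2001).

[12] D. D. Mauá, F. G. Cozman. Thirty years of credal networks: specification, algorithms and complexity. *Int. J. Approximate Reasoning* 126 (2020).

[13] D. D. Mauá, C. P. de Campos, A. Benavoli, A. Antonucci. Probabilistic inference in credal networks: new complexity results. *J. Artificial Intelligence Research* 50 (2014). Conference version: arXiv:1309.6845.

[14] D. D. Mauá, C. P. de Campos, M. Zaffalon. Updating credal networks is approximable in polynomial time. *Int. J. Approximate Reasoning* 53 (2012).

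[15] D. R. Morrell, W. C. Stirling. Set-valued filtering and smoothing. *IEEE Trans. Systems, Man, and Cybernetics* 21 (1991).

[16] W. Oettli, W. Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numerische Mathematik* 6 (1964).

[17] M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. *Proc. SODA*, 2010.

[18] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[19] J. Rohn. Systems of linear interval equations. *Linear Algebra and its Applications* 126 (1989).

[20] N. Sauer. On the density of families of sets. *J. Combinatorial Theory A* 13 (1972).
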